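# The most strongly associated probability tables with bounded odds-ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

The odds-ratios of a probability table limit the strength of its association. Among 2x2 tables with a given odds-ratio, mutual information is largest at the diagonal table. We ask which tables of arbitrary size are most strongly associated when no odds-ratio exceeds $L$.

For $L\le 4.92$ and every number $k$ of columns, we prove that the unique maximiser of mutual information is a cyclic staircase table, whose odds-ratios are those of a softened chain of implications. The same table maximises every power divergence in an explicit range of $L$, which is unrestricted for all non-positive orders. We also find the exact maximum for every prescribed column margin, and a sharp extension of Yule's $Y$ to $k$ columns. The proofs represent the rows of a table as score vectors of tournaments.

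For strong association the answer changes. The diagonal table is the unique maximiser of mutual information if $L\ge2$ and $k\le\sqrt L/(10\ln L)$, and this range is optimal up to the constant. As $L\to\infty$, we determine the maximum up to $o(1)$, uniformly in $k$.

**Keywords:** probability tables, odds-ratio, measures of association, mutual information, tournaments

## 1 Introduction

A two-way probability table is determined by its odds-ratios and its margins, and most measures of association depend on both. Hasenclever and Scholz (2013) separated the two influences for 2x2 tables by fixing the odds-ratio and letting the margins vary. Their work raises two questions for markers with more than two states, such as multi-allelic loci or haplotypes.

First, how much association do the odds-ratios permit? For 2x2 tables, their Propositions 6 and 8 show that correlation and mutual information are extremal at the table with diagonal symmetry. For larger tables, the pattern of odds-ratios must be optimised together with the margins. This is a non-convex problem of unbounded dimension. To our knowledge, it has not been solved for mutual information in any size beyond the binary case.

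Second, which logical relation do the extremal tables resemble? Hasenclever and Scholz distinguish diagonal tables, which approximate an equivalence, from L-shaped tables, which approximate an implication. In the 2x2 case these differ only in their margins. From three states on, they have different patterns of odds-ratios. We show that implications carry the most information under a small bound on the odds-ratios, and equivalences under a large one.

All statements concern probability models. Estimation from counts is not considered.

## 2 Mathematical structure of tables with bounded odds-ratios

We consider tables $t=(p_{ij})$ with $k\ge2$ columns, finitely many rows, $p_{ij}>0$ and $\sum_{i,j}p_{ij}=1$. The margins are $\mu_i=\sum_jp_{ij}$ and $\nu_j=\sum_ip_{ij}$, and the row profiles are $P_i(j)=p_{ij}/\mu_i$. For $L>1$, let $\mathbb T_k(L)$ consist of all such tables with

$$\frac{p_{ij}\,p_{i'l}}{p_{il}\,p_{i'j}}\le L\qquad\text{for all } i,i',j,l .$$

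Uniqueness is always understood up to permuting rows or columns and splitting a row into proportional rows. Splitting a column changes none of our measures, so upper bounds on $\mathbb T_k(L)$ also cover tables with fewer columns.

Throughout, $\Delta=\ln L$, the random variable $U$ is uniform on $[-\frac12,\frac12]$, and

$$\Lambda(x)=\ln\mathbb E\,e^{xU}=\ln\frac{\sinh(x/2)}{x/2}.$$

This function is even and strictly convex, with $0<\Lambda(x)<x/2$ for $x>0$. We write $[\,\cdot\,]$ for the indicator of a condition.

Two square tables in $\mathbb T_k(L)$ play a special role. Both have uniform margins:

$$\text{the staircase table }\mathsf S_k:\ p_{ij}\propto L^{((j-i)\bmod k)/k},\qquad \text{the diagonal table }\mathsf D_k:\ p_{ij}\propto L^{[i=j]/2}.$$

Rescaling rows and columns preserves all odds-ratios and turns $\mathsf S_k$ into the matrix $(L^{[j<i]})$. This matrix is a softened version of the relation $j<i$, which is a chain of implications. Its odds-ratios lie in $\{1/L,1,L\}$. For $k=2$, the two tables agree up to the order of rows.

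Let $Q$ be a positive probability vector on the columns. A *tournament* is an antisymmetric $k\times k$ matrix $T$ with $|T_{jl}|\le\frac12$. Its *score vector* is $s=TQ$, and satisfies

$$\sum_jQ_js_j=0,\qquad |s_j|\le\tfrac12(1-Q_j).\tag{1}$$

An ordering $\sigma$ of the columns defines the tournament $T^\sigma$ with $T^\sigma_{jl}=\frac12$ whenever $l$ precedes $j$. Put $u^\sigma=T^\sigma Q$. If $[-\frac12,\frac12]$ is divided into intervals of lengths $Q_j$ in the order $\sigma$, then $u_j^\sigma$ is the midpoint of interval $j$.

Part a) of the following lemma is a weighted form of the score theorem of Landau (1953); see also Moon (1963).

**Lemma 1 (Score vectors):** *Let $s=TQ$ be a score vector.*

*a) $s$ is a convex combination of the vectors $u^\sigma$. If $s=u^\sigma$, then $T=T^\sigma$.*

*b) For every continuous, strictly convex $\varphi$ on $[-\frac12,\frac12]$,*
$$\sum_jQ_j\,\mathbb E\,\varphi(s_j+Q_jU)\le\mathbb E\,\varphi(U),$$
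*with equality if and only if $s$ is one of the $u^\sigma$.*

*Proof:* a) Given $w\in\mathbb R^k$, let $\sigma$ order the columns by increasing $w_j$. Then

$$\sum_jQ_jw_js_j=\sum_{l<j}Q_jQ_l(w_j-w_l)T_{jl}\le\frac12\sum_{l<j}Q_jQ_l|w_j-w_l|=\sum_jQ_jw_ju_j^\sigma .$$

Hence no hyperplane separates $s$ from the $u^\sigma$. If $s=u^\sigma$, take $w=u^\sigma$. Its entries are distinct, so equality forces $T=T^\sigma$.

b) The left side is strictly convex in $s$. At each $u^\sigma$ it equals $\mathbb E\varphi(U)$, because the intervals partition $[-\frac12,\frac12]$. Now apply a). $\square$

This gives coordinates adapted to the bound on the odds-ratios.

**Proposition 1 (Score coordinates and centre of a table):** *Let $t\in\mathbb T_k(L)$.*

*a) For every positive probability vector $Q$ there are numbers $a_i,b_j$ and score vectors $s_i=(s_{ij})_j$ such that $\ln p_{ij}=a_i+b_j+\Delta s_{ij}$.*

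*b) There is a choice of $Q$, called a centre of $t$, for which*

$$P_i(j)=\frac{1}{Z_i}\,Q_j\exp\bigl(\Delta s_{ij}+\Lambda(\Delta Q_j)\bigr)\tag{2}$$

*for all $i,j$, with normalising constants $Z_i\le e^{\Lambda(\Delta)}$.*

*Proof:* a) For fixed $j,l$, the numbers $\ln(p_{ij}/p_{il})$ differ by at most $\Delta$ as $i$ varies. Let $c_{jl}$ be the mean of the largest and the smallest. The matrix $c$ is antisymmetric, and

$$T^i_{jl}=\frac{\ln(p_{ij}/p_{il})-c_{jl}}{\Delta}\tag{3}$$

is a tournament. Multiplying by $Q_l$ and summing over $l$ gives the claim, with $s_i=T^iQ$, $a_i=\sum_lQ_l\ln p_{il}$ and $b=cQ$.

b) Map $Q$ to the probability vector proportional to $\exp\bigl((cQ)_j-\Lambda(\Delta Q_j)\bigr)$. This map is continuous on the closed simplex and takes values in its interior. By Brouwer's theorem it has a fixed point, at which a) becomes (2). Finally, Lemma 1 gives $Z_i=\sum_jQ_j\mathbb E\,e^{\Delta(s_{ij}+Q_jU)}\le e^{\Lambda(\Delta)}$. $\square$

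For $s_i=u^\sigma$, the profile (2) is

$$P^\sigma(j)=Q_j\exp\bigl(\Delta u_j^\sigma+\Lambda(\Delta Q_j)-\Lambda(\Delta)\bigr).\tag{4}$$

The profiles of the cyclic orderings $\sigma_i=(i,\dots,k,1,\dots,i-1)$ fit together into one table.

**Proposition 2 (Staircase tables with a prescribed margin):** *Let $Q$ be a positive probability vector. Let $\nu$ be either $Q$ or the probability vector proportional to $Q_je^{2\Lambda(\Delta Q_j)}$. Then some rescaling of the rows and columns of $\mathsf S_k$ has row profiles $P^{\sigma_1},\dots,P^{\sigma_k}$ and column margin $\nu$.*

*Proof:* Write $u=u^{\sigma_1}$. Since $u_j^{\sigma_i}=u_j+[j<i]-(Q_1+\dots+Q_{i-1})$, the profile $P^{\sigma_i}$ is proportional to $P^{\sigma_1}(j)L^{[j<i]}$.

Put $h_j=\nu_j/P^{\sigma_1}(j)$ and $h_0=Lh_k$. In the two cases, $h_j\propto\exp(-\Delta u_j\mp\Lambda(\Delta Q_j))$. This equals $L^{-\xi_j}$ for an interior point $\xi_j$ of interval $j$, so $h_0>h_1>\dots>h_k$. Therefore

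$$p_{ij}=\frac{h_{i-1}-h_i}{L-1}\,P^{\sigma_1}(j)\,L^{[j<i]}$$

is positive. Its column sums are $\nu_j$, because $(h_0-h_j)+L(h_j-h_k)=(L-1)h_j$. $\square$

## 3 Measures of association

We use natural logarithms, and write $H$ for entropy and $\mathrm{KL}$ for Kullback–Leibler divergence. The categories are unordered, so the measures carry no sign.

### 3.1 Measures based on information theory

The *mutual information* (Shannon, 1948) and the *lautum information* (Palomar and Verdú, 2008) are

$$\mathrm{MutInf}(t)=\mathrm{KL}(t\,\|\,\mu\otimes\nu),\qquad\mathrm{Lau}(t)=\mathrm{KL}(\mu\otimes\nu\,\|\,t).$$

For every positive probability vector $q$ we have the standard identity

$$\sum_i\mu_i\,\mathrm{KL}(P_i\|q)=\mathrm{MutInf}(t)+\mathrm{KL}(\nu\|q).\tag{5}$$

The closest earlier bounds come from differential privacy, where a bound on the odds-ratios is called *bounded range* (Durfee and Rogers, 2019). Any two profiles of $t\in\mathbb T_k(L)$ satisfy

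$$\mathrm{KL}(P_i\|P_{i'})\le\frac{\ln L}{L-1}-1-\ln\frac{\ln L}{L-1}\le\frac{\Delta^2}{8}\tag{6}$$

(Dong, Durfee and Rogers, 2020; Cesar and Rogers, 2021). By (5), this also bounds $\mathrm{MutInf}$.

Kairouz, Oh and Viswanath (2016) maximise mutual information under local differential privacy. In our notation this is the stronger condition $P_i(j)\le\sqrt L\,P_{i'}(j)$. Their problem reduces to a linear programme, and the diagonal profiles (randomised response) are optimal for large $L$. Their "staircase mechanisms" are a different notion from $\mathsf S_k$, which violates their condition when $k\ge3$.

### 3.2 Measures based on power divergences

For real $\alpha$ put

$$R_\alpha(P\|q)=\frac1{\alpha(\alpha-1)}\ln\sum_jP(j)^\alpha q_j^{1-\alpha},\qquad I_\alpha(t)=\min_qR_\alpha(t\,\|\,\mu\otimes q).$$

Here and below, values at $\alpha=0$ and $\alpha=1$ are defined by continuity. By (5), $I_1=\mathrm{MutInf}$. For $\alpha>0$, $\alpha I_\alpha$ is the information radius of Sibson (1969).

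In general, $I_\alpha$ is an increasing function of the smallest power divergence (Cressie and Read, 1984) between $t$ and an independent table with the same row margin. The orders $2$, $\frac12$, $0$ and $-1$ correspond to minimum Pearson chi-square, Hellinger distance, reverse Kullback–Leibler divergence and Neyman chi-square.

### 3.3 A measure based on the common part of the rows

One minus Doeblin's coefficient (see Seneta, 1981) is

$$\delta(t)=1-\sum_j\min_iP_i(j).$$

For 2x2 tables this is the absolute risk difference. With two rows it is at most $Y=(\sqrt L-1)/(\sqrt L+1)$, the coefficient of Yule (1912). This is a form of the contraction theorem of Birkhoff (1957). With more rows, the elementary bound is $\delta\le1-1/L$.

## 4 Staircase tables maximise association

Define

$$N_\alpha(x)=\frac{\Lambda(\alpha x)-\alpha\Lambda(x)}{\alpha(\alpha-1)},\qquad\text{so that}\quad N_0=\Lambda,\quad N_1(x)=x\Lambda'(x)-\Lambda(x).$$

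For $\alpha\le0$ put $L_\alpha=\infty$. For $\alpha>0$, let $L_\alpha$ be the unique root greater than 1 of

$$L^\alpha-1=\alpha^2(L-1)\quad(\alpha\ne1),\qquad L\ln L=2(L-1)\quad(\alpha=1).$$

Thus $L_2=3$ and $L_{1/2}=9$. In terms of the principal branch of Lambert's function, $L_1=-2/W(-2e^{-2})\approx4.9216$.

**Theorem 1 (Staircase theorem):** *Let $\alpha\in\mathbb R$, $k\ge2$ and $1<L\le L_\alpha$. Every $t\in\mathbb T_k(L)$ satisfies*

$$I_\alpha(t)\le N_\alpha(\Delta)-N_\alpha(\Delta/k),$$

*with equality if and only if $t=\mathsf S_k$.*

*Proof:* The centre of Proposition 1 yields one vector $q$ whose divergence from every row profile is at most the stated value. See appendix for details.

Mutual information is symmetric in the two markers, so for $\alpha=1$ we may take $k$ to be the smaller dimension of the table. Letting $k\to\infty$ gives a sharp bound for all sizes.

**Corollary:** *For $1<L\le L_1$, the supremum of the mutual information over all tables with odds-ratios at most $L$ is*

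$$\frac{L\ln L}{L-1}-1-\ln\frac{L-1}{\ln L}=\frac{\Delta^2}{24}+O(\Delta^4).$$

In comparison, 2x2 tables reach only $\Delta^2/32+O(\Delta^4)$.

The centre also gives the extension of Yule's $Y$, for which no restriction on $L$ is needed.

**Proposition 3 (Yule's $Y$ for $k$ columns):** *For all $L>1$,*

$$\max_{t\in\mathbb T_k(L)}\delta(t)=1-\frac{k\,(L^{1/k}-1)}{L-1},$$

*and the maximum is attained at $\mathsf S_k$. It equals $Y$ for $k=2$ and tends to $1-\ln L/(L-1)$ as $k\to\infty$.*

*Proof:* Insert $s_{ij}\ge-\frac12(1-Q_j)$ and $Z_i\le e^{\Lambda(\Delta)}$ in (2). This gives $P_i(j)\ge(L^{Q_j}-1)/(L-1)$. Sum over $j$ and use the convexity of $x\mapsto L^x$. In $\mathsf S_k$, we have $\min_iP_i(j)=(L^{1/k}-1)/(L-1)$ for every $j$. $\square$

## 5 Margin weighting functions

Hasenclever and Scholz call the restriction of a measure to a fixed odds-ratio its margin weighting function. For larger tables we consider the upper envelope of these functions, that is, the largest value compatible with $L$ and a given column margin.

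**Theorem 2 (Extremal margin weighting functions):** *Let $\nu$ be a positive probability vector. Among the tables in $\mathbb T_k(L)$ with column margin $\nu$:*

*a) for all $L>1$,*
$$\max\mathrm{Lau}=\Lambda(\Delta)-\sum_j\nu_j\Lambda(\Delta\nu_j);$$

*b) for $1<L\le L_1$,*
$$\max\mathrm{MutInf}=N_1(\Delta)-\min_Q\Bigl\{\mathrm{KL}(\nu\|Q)+\sum_j\nu_jN_1(\Delta Q_j)\Bigr\},$$
*where the minimising probability vector satisfies $\nu_j\propto\sinh^2(\Delta Q_j/2)/Q_j$.*

*Both maxima are attained by tables with the odds-ratios of $\mathsf S_k$.*

*Proof:* see appendix.

The same pattern of odds-ratios is therefore extremal however skewed the margin is. Both envelopes are largest at the uniform margin, and both tend to zero when one column takes all the mass.

## 6 Strong association

Direct calculation gives

$$\mathrm{MutInf}(\mathsf D_k)=\frac{\sqrt L\,\ln\sqrt L}{\sqrt L+k-1}-\ln\frac{\sqrt L+k-1}{k}.\tag{7}$$

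For large $L$, this value is the maximum.

**Theorem 3 (Diagonal theorem):** *Let $L\ge2$ and $2\le k\le\sqrt L/(10\ln L)$. Then $\mathsf D_k$ is the unique maximiser of $\mathrm{MutInf}$ on $\mathbb T_k(L)$.*

*Proof:* see appendix.

For every $k\ge3$, the maximiser is thus $\mathsf S_k$ for small $L$ and the different table $\mathsf D_k$ for large $L$. In particular, Theorem 1 needs some restriction on $L$ when $\alpha=1$.

The range in Theorem 3 has the right order. As a function of real $k$, the expression (7) is strictly decreasing beyond

$$k^*=\frac{(\sqrt L-1)^2}{\sqrt L\ln\sqrt L-\sqrt L+1}\sim\frac{2\sqrt L}{\ln L}.$$

For $k\ge k^*+1$, the table $\mathsf D_{k-1}$ with one column split therefore beats $\mathsf D_k$. The next result shows that, asymptotically, no table gains from columns beyond $k^*$.

**Theorem 4 (Asymptotic maximum):** *Put $k'=\min\{k,\,2\sqrt L/\ln L\}$. As $L\to\infty$, uniformly in $k\ge2$,*

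$$\sup_{t\in\mathbb T_k(L)}\mathrm{MutInf}(t)=\ln k'-\frac{k'\ln L}{2\sqrt L}+o(1).$$

*In particular, the supremum over all sizes is $\ln\sqrt L-\ln\ln\sqrt L-1+o(1)$.*

*Proof:* see appendix.

## 7 Examples of tables and their mutual information

Table 1 compares the two families with the earlier bound. For $L=2$ and $L=4$, the staircase values are the exact maxima by Theorem 1. They are at most about a third of the bound (6). With three columns, the diagonal table overtakes the staircase near $L=20$. With five columns, the staircase is still ahead at that point.

| $L$ | $\mathsf S_2=\mathsf D_2$ | $\mathsf S_3$ | $\mathsf D_3$ | $\mathsf S_5$ | $\mathsf D_5$ | $\mathsf S_k$, $k\to\infty$ | first bound in (6) |
|---|---|---|---|---|---|---|---|
| 2 | 0.0148 | 0.0176 | 0.0142 | 0.0190 | 0.0109 | 0.0198 | 0.0597 |
| 4 | 0.0566 | 0.0676 | 0.0589 | 0.0732 | 0.0487 | 0.0764 | 0.2341 |
| 20 | 0.2176 | 0.2656 | 0.2661 | 0.2913 | 0.2633 | 0.3062 | 1.0049 |
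| 100 | 0.3885 | 0.4910 | 0.5325 | 0.5491 | 0.6151 | 0.5837 | 2.1145 |

**Table 1 (Mutual information of selected tables):** Values are in nats, rounded to four decimals.

## 8 Discussion

We studied how far from independence a table can be when only its largest odds-ratio is known. The 2x2 case suggests that the answer is a diagonal table. It hides a distinction, however, because the staircase and the diagonal coincide there. In larger tables the staircase is extremal for every power divergence under weak association. It stays extremal at every strength for the non-positive orders, for lautum information and for Doeblin's coefficient.

The bounds can also be read in reverse. A given value of one of these measures forces some 2x2 subtable to have an odds-ratio of at least a certain size. In the stated ranges, the theorems give the best possible conclusion of this kind.

Two consequences lie outside contingency table analysis. Proposition 3 says that a positive stochastic matrix of projective diameter $\Delta$ has Doeblin coefficient at least $\Delta/(e^\Delta-1)$, and that this constant is optimal. The Corollary gives the supremum of the capacities of privacy mechanisms with range at most $\Delta\le1.59$ between all pairs of inputs.

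One part of the problem remains open. We have not determined the exact maximiser of mutual information between the ranges of Theorems 1 and 3, where Theorem 4 gives only the asymptotic value. The thresholds $L_\alpha$ for $\alpha>0$ mark where our convexity argument ends, and we do not claim that the staircase ceases to be optimal there.

## Appendix

We first prove two lemmas. For a score vector $s$ with weights $Q$, let $J$ have distribution $Q$ and be independent of $U$. Put

$$X=\Delta(s_J+Q_JU),\qquad K(\alpha)=\ln\mathbb E\,e^{\alpha X},\qquad n_\alpha(s)=\frac{K(\alpha)-\alpha K(1)}{\alpha(\alpha-1)}.$$

**Lemma 2 (Bound for one row):** *If $1<L\le L_\alpha$, then $n_\alpha(s)\le N_\alpha(\Delta)$, with equality if and only if $s$ is one of the $u^\sigma$.*

*Proof:* If $s=u^\sigma$, then $X$ is distributed as $\Delta U$ and equality holds. Assume that $s$ is not of this form. By Lemma 1, $\mathbb E\varphi(X)<\mathbb E\varphi(\Delta U)$ for every continuous, strictly convex $\varphi$ on $[-\Delta/2,\Delta/2]$. Write $B=e^{K(1)-\Lambda(\Delta)}$.

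*Case $\alpha=0$.* By (1), $\mathbb EX=0$. Hence $n_0(s)=K(1)<\Lambda(\Delta)$.

*Case $\alpha\ne0,1$.* Take

$$\varphi(x)=\frac{e^{\alpha x-\Lambda(\alpha\Delta)}-\alpha e^{x-\Lambda(\Delta)}+\alpha-1}{\alpha(\alpha-1)},\qquad \varphi''(x)=\frac{\alpha e^{\alpha x-\Lambda(\alpha\Delta)}-e^{x-\Lambda(\Delta)}}{\alpha-1}.$$

Then $\mathbb E\varphi(\Delta U)=0$. For $\alpha<0$, $\varphi''$ is positive everywhere. For $\alpha>0$, the function $e^{-x}\varphi''(x)$ is strictly increasing, and

$$\varphi''(-\Delta/2)=\frac{\Delta}{(\alpha-1)(L^\alpha-1)}\left(\alpha^2-\frac{L^\alpha-1}{L-1}\right).$$

The quotient $(L^\alpha-1)/(L-1)$ starts from $\alpha$ at $L=1$. It increases strictly to $\infty$ if $\alpha>1$, and decreases strictly to $0$ if $\alpha<1$. So $L_\alpha$ is well defined, and $\varphi''(-\Delta/2)\ge0$ exactly when $L\le L_\alpha$. Thus $\varphi$ is strictly convex on $[-\Delta/2,\Delta/2]$.

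Put $A=e^{K(\alpha)-\Lambda(\alpha\Delta)}$. The convex function $B\mapsto B^\alpha/(\alpha(\alpha-1))$ lies above its tangent at 1, so

$$\frac{A-B^\alpha}{\alpha(\alpha-1)}\le\frac{A-\alpha B+\alpha-1}{\alpha(\alpha-1)}=\mathbb E\varphi(X)<0 .$$

The left side has the same sign as $n_\alpha(s)-N_\alpha(\Delta)=(\ln A-\ln B^\alpha)/(\alpha(\alpha-1))$.

*Case $\alpha=1$.* Put $m=\Delta\Lambda'(\Delta)$ and $\varphi(x)=(x-m-1)e^{x-\Lambda(\Delta)}+1$. Again $\mathbb E\varphi(\Delta U)=0$. The function $\varphi$ is strictly convex for $x\ge m-1$. The condition $m-1\le-\Delta/2$ reads $L\ln L/(L-1)\le2$. Its left side increases with $L$, so it is equivalent to $L\le L_1$. Since $\mathbb E\varphi(X)=B(K'(1)-m-1)+1$,

$$n_1(s)-N_1(\Delta)=K'(1)-m-\ln B=\frac{\mathbb E\varphi(X)}{B}+\Bigl(1-\frac1B-\ln B\Bigr)<0.\qquad\square$$

**Lemma 3 (Bound for the weights):** *For all real $\alpha$ and $\Delta>0$,*

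$$g_\alpha(Q):=\frac1\alpha\ln\sum_jQ_je^{-\alpha N_\alpha(\Delta Q_j)}\le-N_\alpha(\Delta/k),$$

*with equality if and only if $Q$ is uniform.*

*Proof:* For $\alpha=0$, we have $g_0(Q)=-\sum_jQ_j\Lambda(\Delta Q_j)$, and $x\Lambda(x)$ is strictly convex for $x>0$. Jensen's inequality gives the claim.

Otherwise put $\gamma(x)=xe^{-\alpha N_\alpha(x)}$ for $x>0$. By Jensen's inequality, it suffices to show that $\gamma$ is strictly convex for $\alpha<0$ and strictly concave for $\alpha>0$.

For $\alpha<0$, $N_\alpha(x)$ is a positive combination of $\Lambda(\alpha x)$ and $\Lambda(x)$. It is therefore convex and strictly increasing, and $\gamma$ is strictly convex.

For $\alpha>0$, use $\Lambda'(x)=\frac12\coth\frac x2-\frac1x$ to obtain

$$1-\alpha xN_\alpha'(x)=\frac{\alpha x}{2(\alpha-1)}\Bigl(\coth\frac x2-\coth\frac{\alpha x}2\Bigr)=\frac{\alpha}{\alpha-1}\int_1^\alpha e^{-2\Lambda(bx)}\,\frac{db}{b^2}.\tag{A.1}$$

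At $\alpha=1$ this equals $e^{-2\Lambda(x)}$. The right side is a weighted mean of the numbers $e^{-2\Lambda(bx)}$. It therefore lies in $(0,1)$ and decreases strictly in $x$. In particular, $N_\alpha'>0$. Hence $\gamma'=e^{-\alpha N_\alpha}(1-\alpha xN_\alpha')$ is a product of positive, strictly decreasing functions. $\square$

**Proof of Theorem 1 (Staircase theorem).**

*Upper bound.* Let $Q$ be a centre of $t$. Let $q$ be the probability vector proportional to $Q_je^{-\alpha N_\alpha(\Delta Q_j)}$. For $s=s_i$ we have

$$e^{K(\alpha)}=\sum_jQ_j\exp\bigl(\alpha\Delta s_{ij}+\Lambda(\alpha\Delta Q_j)\bigr),\qquad e^{K(1)}=Z_i .$$

Substituting (2) into the definition of $R_\alpha$ therefore gives

$$R_\alpha(P_i\|q)=n_\alpha(s_i)+g_\alpha(Q).\tag{A.2}$$

The identity extends to $\alpha=0,1$ by continuity. By Lemmas 2 and 3, its right side is at most $N_\alpha(\Delta)-N_\alpha(\Delta/k)$. Now $R_\alpha(t\|\mu\otimes q)$ is a mean of the numbers $R_\alpha(P_i\|q)$ with weights $\mu_i$. The mean is arithmetic for $\alpha=0,1$ and exponential otherwise. This proves the bound.

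*Attainment.* The power divergence between $\mathsf S_k$ and $\mu\otimes q$ is convex in $q$ and invariant under cyclic shifts of $q$. It is therefore minimised by the uniform vector. The profiles of $\mathsf S_k$ are the $P^{\sigma_i}$ for uniform $Q$, so (A.2) gives equality.

*Uniqueness.* Suppose that equality holds for $t$. Then $Q$ and $q$ are uniform, each $s_i$ is some $u^\sigma$, and $q$ minimises $R_\alpha(t\|\mu\otimes q)$. By Lemma 1a), each tournament $T^i$ in (3) is some $T^\sigma$.

Number the columns so that $T^1_{jl}=\frac12$ for $j>l$. For a fixed row $i$, put $f_j=\ln(p_{ij}/p_{1j})/\Delta$. By (3),

$$f_j-f_l=T^i_{jl}-T^1_{jl}\in\{0,-1\}\qquad(j>l).$$

Hence $f_j=\text{const}+[j<m]$ for some $m$, and $P_i=P^{\sigma_m}$.

Merge rows with equal profiles, and let $\mu_m\ge0$ be the weight of $P^{\sigma_m}$. Stationarity of the uniform $q$ means that $\sum_m\mu_mP^{\sigma_m}(j)^\alpha$ does not depend on $j$. For $\alpha=0$, the power is replaced by the logarithm.

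This is a circulant system. Up to a non-zero factor, its eigenvalue at a $k$-th root of unity $\omega\ne1$ is

$$\sum_{n=0}^{k-1}(L^{\alpha/k}\omega)^n=\frac{1-L^\alpha}{1-L^{\alpha/k}\omega}\quad(\alpha\ne0),\qquad\sum_{n=0}^{k-1}n\omega^n=\frac k{\omega-1}\quad(\alpha=0).$$

None of these vanishes. Thus $\mu$ is uniform and $t=\mathsf S_k$. $\square$

**Proof of Theorem 2 (Extremal margin weighting functions).**

a) Apply Proposition 1a) with $Q=\nu$, and put

$$\tilde p_{ij}=\mu_i\nu_j\exp\bigl(\Delta s_{ij}+\Lambda(\Delta\nu_j)-\Lambda(\Delta)\bigr).$$

By Lemma 1, $\sum_{i,j}\tilde p_{ij}\le1$. The function $\ln(p_{ij}/\tilde p_{ij})$ is a row term plus a column term, so its mean depends only on the margins. Therefore

$$\sum_{i,j}\mu_i\nu_j\ln\frac{p_{ij}}{\tilde p_{ij}}=\sum_{i,j}p_{ij}\ln\frac{p_{ij}}{\tilde p_{ij}}\ge0 .$$

Together with (1), this gives

$$\mathrm{Lau}(t)\le\sum_{i,j}\mu_i\nu_j\ln\frac{\mu_i\nu_j}{\tilde p_{ij}}=\Lambda(\Delta)-\sum_j\nu_j\Lambda(\Delta\nu_j).$$

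By (1) and (4), the table of Proposition 2 with $Q=\nu$ attains this value.

b) Let $Q$ be a centre of $t$. For $\alpha=1$, (A.2) reads

$$\mathrm{KL}(P_i\|Q)+\sum_jP_i(j)N_1(\Delta Q_j)=n_1(s_i).$$

Averaging over $i$ and using (5) and Lemma 2, we obtain

$$\mathrm{MutInf}(t)+\mathrm{KL}(\nu\|Q)+\sum_j\nu_jN_1(\Delta Q_j)\le N_1(\Delta).\tag{A.3}$$

This proves the upper bound.

Now let $Q$ minimise the expression in the theorem. A minimiser exists and is positive, since $\mathrm{KL}(\nu\|Q)\to\infty$ at the boundary of the simplex. By (A.1), the partial derivative with respect to $Q_j$ is $-\nu_je^{-2\Lambda(\Delta Q_j)}/Q_j$. The Lagrange condition is therefore

$$\nu_j\propto Q_je^{2\Lambda(\Delta Q_j)}\propto\sinh^2(\Delta Q_j/2)/Q_j .$$

Proposition 2 provides a table with column margin $\nu$ and profiles $P^{\sigma_i}$. For this table, (A.3) is an equality. $\square$

**Proof of Theorem 3 (Diagonal theorem).**

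Put $\varepsilon=\Delta/2$, $z=e^{-\varepsilon}$, $Z_0=1+(k-1)z$ and $\beta=\varepsilon/Z_0$. The hypothesis says that $k\varepsilon z\le\frac1{20}$, so $e^\varepsilon/\varepsilon\ge40$. The convex function $e^x/x$ is below 40 at $x=\frac12\ln2$ and at $x=\ln200$. Since $L\ge2$, it follows that

$$e^\varepsilon>200,\qquad kz\le\tfrac1{100},\qquad\beta\ge\varepsilon-\tfrac1{20},\qquad 2\beta kz\le\tfrac1{10}.\tag{A.4}$$

Each profile of $\mathsf D_k$ has entropy $H_0=\ln Z_0+\varepsilon-\beta$. For $t\in\mathbb T_k(L)$ put $d=\ln k-H(\nu)\ge0$. Then

$$\mathrm{MutInf}(\mathsf D_k)-\mathrm{MutInf}(t)=d+\sum_i\mu_i\bigl(H(P_i)-H_0\bigr).\tag{A.5}$$

*Step 1: entropy of a row.* Choose a largest entry $m_i$ of row $i$, and let $j(i)$ be its column. For $j\ne j(i)$ write $p_{ij}=m_izy_{ij}^2$, where $0<y_{ij}\le e^{\varepsilon/2}$. Sums involving $y_{ij}$ always omit $j=j(i)$.

Let $Z=\mu_i/m_i=1+z\sum_jy_{ij}^2$. Direct calculation gives

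$$Z\bigl(H(P_i)-H_0\bigr)=Z\ln\frac Z{Z_0}+\beta(Z-Z_0)-z\sum_jy_{ij}^2\ln y_{ij}^2 .$$

Since $Z\ln(Z/Z_0)\ge Z-Z_0=z\sum_j(y_{ij}^2-1)$, this is at least

$$z\sum_j\Bigl(2\beta(y_{ij}-1)+\bigl(\beta-\psi(y_{ij})\bigr)(y_{ij}-1)^2\Bigr),\qquad\psi(y)=\frac{y^2\ln y^2-y^2+1}{(y-1)^2},$$

with $\psi(1)=2$. The numerator of $\psi$ has a double zero at 1, and its second derivative $4+4\ln y$ is increasing. By Taylor's formula with integral remainder, $\psi$ is increasing. Moreover,

$$\psi(e^{\varepsilon/2})=\varepsilon-1+\frac{2(\varepsilon-1)}{e^{\varepsilon/2}-1}+\frac{\varepsilon}{(e^{\varepsilon/2}-1)^2}\le\varepsilon-0.3 .$$

Indeed, both fractions decrease for $\varepsilon\ge3$, and their sum is less than $0.69$ at $\varepsilon=\ln200$. By (A.4), $\beta-\psi(y_{ij})\ge\frac14$. Multiplying by $m_i$ and summing over rows gives

$$\sum_i\mu_i\bigl(H(P_i)-H_0\bigr)\ge2\beta z\sum_{i,j}m_i(y_{ij}-1)+\frac B4,\qquad B=z\sum_{i,j}m_i(y_{ij}-1)^2.\tag{A.6}$$

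*Step 2: the odds-ratios.* Put $w_j=\sum_{i:j(i)=j}m_i$, and $A_{jl}=\sum_{i:j(i)=j}m_iy_{il}$ for $l\ne j$. If $j(i)=j$ and $j(i')=l$, the odds-ratio of these rows and columns is $L/(y_{il}y_{i'j})^2$. Hence $y_{il}y_{i'j}\ge1$, and so $A_{jl}A_{lj}\ge w_jw_l$. It follows that

$$A_{jl}+A_{lj}-w_j-w_l\ge-(\sqrt{w_j}-\sqrt{w_l})^2 .$$

Summing over pairs of columns,

$$\sum_{i,j}m_i(y_{ij}-1)\ge-kV,\qquad V=\min_{c\in\mathbb R}\sum_j(\sqrt{w_j}-c)^2.\tag{A.7}$$

*Step 3: the margin.* Let $w=\sum_jw_j\le1$ and $f(a)=\sqrt{(1-z)a^2+zw}$. We have

$$\nu_j=w_j+z\sum_{i:j(i)\ne j}m_iy_{ij}^2 ,$$

and replacing every $y_{ij}$ by 1 gives $f(\sqrt{w_j})^2$. The triangle inequality in each column yields

$$\sum_j\bigl(\sqrt{\nu_j}-f(\sqrt{w_j})\bigr)^2\le B.$$

Kullback–Leibler divergence dominates squared Hellinger distance, so $\sum_j(\sqrt{\nu_j}-k^{-1/2})^2\le d$. By the triangle and Cauchy–Schwarz inequalities,

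$$\sum_j\bigl(f(\sqrt{w_j})-k^{-1/2}\bigr)^2\le(\sqrt d+\sqrt B)^2\le5\Bigl(d+\frac B4\Bigr).$$

By (A.4), $f(0)\le k^{-1/2}/10$, so there is $c>0$ with $f(c)=k^{-1/2}$. Since $f$ is convex, $|f(a)-f(c)|\ge\ell\,|a-c|$ for all $a\ge0$, where $\ell=(f(c)-f(0))/c$. Here

$$\ell^2=(1-z)\,\frac{f(c)-f(0)}{f(c)+f(0)}\ge\frac{199}{200}\cdot\frac9{11}>\frac45 .$$

Consequently $V\le\frac{25}4(d+B/4)$.

*Step 4: conclusion.* Combining this with (A.4)–(A.7),

$$\mathrm{MutInf}(\mathsf D_k)-\mathrm{MutInf}(t)\ge d+\frac B4-\frac V{10}\ge\frac38\Bigl(d+\frac B4\Bigr)\ge0 .$$

Equality forces $d=B=V=0$. Then all $y_{ij}$ equal 1 and all $w_j$ agree, so $t=\mathsf D_k$. $\square$

**Proof of Theorem 4 (Asymptotic maximum).**

Put $\varepsilon=\Delta/2$ and $\theta=k'\varepsilon e^{-\varepsilon}\in(0,1]$. We must show that the supremum is $\ln k'-\theta+o(1)$. By (7), the table $\mathsf D_{\lfloor k'\rfloor}$, with columns split if necessary, attains this value. For $\theta\le\frac1{20}$, the upper bound follows from Theorem 3.

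Assume $\theta>\frac1{20}$. Let $Q$ be a centre of $t$ and put $q_j=\theta Q_j+(1-\theta)/k$. By (5), it suffices to bound $\mathrm{KL}(P\|q)$ for each row profile $P$.

Write (2) as $P(j)=Q_je^{x_j}/Z$. By (1) and the bounds on $\Lambda$, we have $x_j\le\varepsilon$ and $\sum_jQ_jx_j\ge0$. Hence $Z\ge1$. Put $y=\theta Z/\varepsilon$. Using $P(j)\le1$, and $k'=k$ when $\theta<1$, we get

$$\ln k'-\mathrm{KL}(P\|q)\ge F:=\sum_jP(j)\ln\bigl(\theta ye^{\varepsilon-x_j}+1-\theta\bigr).$$

Each logarithm is at least $\ln(\theta y+1-\theta)\ge\theta\ln y$. If $y\ge e$, this gives $F\ge\theta$, as required.

If $y<e$, then $Z\le20e\varepsilon$. Also $\theta y=\theta^2Z/\varepsilon\ge1/(400\varepsilon)$. Let $A=\{j:x_j\le\sqrt\varepsilon\}$. Markov's inequality gives $Q(A^c)\le20e\varepsilon\,e^{-\sqrt\varepsilon}$, and so

$$Z\,P(A)\ge\sum_{j\in A}Q_j(1+x_j)\ge1-(1+\varepsilon)Q(A^c)=1-o(1).$$

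For $j\in A$, the logarithm in $F$ exceeds $\ln(\theta y+1-\theta)$ by at least

$$\varepsilon-x_j+\ln\frac{\theta y}{\theta y+1}\ge\varepsilon-\sqrt\varepsilon-\ln(1+400\varepsilon).$$

Hence, for some $\rho\to1$ depending only on $L$,

$$F\ge\theta\ln y+\frac{\rho\,\varepsilon}{Z}=\theta\Bigl(\ln y+\frac\rho y\Bigr)\ge\theta(1+\ln\rho)=\theta-o(1).\qquad\square$$
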